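# A counting proof of asymptotic optimality in sequential anomaly identification for composite hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsopelakos, Fellouris and Milenkovic gave general conditions under which a probabilistic sampling rule identifies the anomalous data sources in asymptotically minimal expected time, subject to error and sampling constraints. We give a short, self-contained proof of their theorem. The upper bound follows from one pathwise comparison with a binomial variable, applied twice, and needs no last-exit times or martingale inequalities. The lower bound follows from Wald's identity and Jensen's inequality, with one formula for every anomalous set. The argument also weakens the hypothesis on the estimator. As a supplement, we verify the hypotheses for the test statistics and estimators of the original paper.

**Index Terms.** Anomaly identification, composite hypotheses, sampling constraints, complete convergence, asymptotic optimality.

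## I. Introduction

A monitor in charge of many sensors, network links or frequency bands can seldom read all of them at once. To find the faulty ones quickly, it should spend most of its observations on the sources that are hardest to classify. Under composite hypotheses the difficulty of each source is unknown, so the allocation has to be learned during the test.

Sequential testing originates with Wald [3]. Chernoff [4] proposed choosing experiments at random, with the probabilities that would be optimal if the current estimate were correct. Likelihood ratios built from sequential estimates were studied by Robbins and Siegmund [5] and Pavlov [6]. For several sources and simple hypotheses, Song and Fellouris [7] obtained asymptotically optimal procedures under full sampling, and Tsopelakos and Fellouris [2] did so under a sampling constraint. Related optimality results are known for best-arm identification [8], power-one tests [9] and general bandit identification [10]. They concern other procedures, which take one observation at a time.

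Tsopelakos, Fellouris and Milenkovic [1] extended the theory of [2] to nonparametric composite hypotheses. Their main result, [1, Theorem 7.2], derives asymptotic optimality from three conditions, one each on the sampling probabilities, the test statistics and the estimator. Theirs is the only proof we know. It bounds the last time at which the estimator is inaccurate, and uses one martingale concentration argument before that step and another after it. Its lower bound is imported from [2], where a max–min problem is solved case by case.

Our proof rests on the observation that *one inaccurate estimate costs each source at most one observation*. It is therefore enough to count the inaccurate estimates, whenever they occur. The expected count is just a sum of probabilities. This removes the last-exit analysis, replaces both martingale arguments by one binomial comparison, and removes a factor $n$ from the summability condition on the estimator. We prove the lower bound directly, one source at a time.

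With the definitions in place, the entire proof consists of Theorem 5.1, Lemma 6.1 and Theorem 7.1. Its tools are Wald's identity, Jensen's inequality and Hoeffding's binomial tail bound.

Several ideas are borrowed. The progression from exploration to estimation, allocation and stopping is that of [1], [2], and our final step is a pathwise form of [1, Theorem 7.1]. The change of measure is Wald's; see [11, Lemma 1] for its bandit form. The number of deviations in the strong law was studied by Slivka and Severo [12], and counting bad rounds is standard in regret analysis [13]. In the supplementary sections, the covering argument goes back to Wald [14] and is also used in [1], and the kernel estimate is handled by Devroye's method [15], [16].

Section II states the problem, and Section III puts the constants of [1] in a convenient form. Section IV illustrates the difference between a count and a last-exit time. Sections V–VII prove the main theorem. Sections VIII and IX, on which that proof does not depend, verify its hypotheses for specific statistics and estimators. Section X concludes.

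We write $[M]:=\{1,\dots,M\}$, use $\vee$ and $\wedge$ for maximum and minimum, and write $x\sim y$ if $x/y\to1$. A sequence is *exponentially decaying* if it is at most $Ce^{-sn}$ for some $C,s>0$. We call a sequence of events $(\Gamma_n)$ **rare** if $\sum_n\mathsf P(\Gamma_n)<\infty$, that is, if the number of them that occur has finite mean. A finite union of rare sequences is rare.

## II. Problem formulation

The model is that of [1]. There are $M$ independent sources. Source $i$ produces iid observations $X_i(1),X_i(2),\dots$ with density $f_i$ relative to a $\sigma$-finite measure $\nu_i$. This density lies in a class $\Phi_i$, which carries the $\mathsf L^1$ distance and is the disjoint union of a regular class $\Phi_i^0$ and an anomalous class $\Phi_i^1$. For $g\in\Phi_i$, put
$$V_\delta(g):=\{h\in\Phi_i:\|h-g\|_1<\delta\}.$$
Let $\boldsymbol\Phi:=\Phi_1\times\dots\times\Phi_M$, and let $\boldsymbol\Phi_A$ consist of the vectors whose set of anomalous coordinates is $A$.

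With $D$ the Kullback–Leibler divergence, define
$$I_i(g):=\inf_{h\in\Phi_i^0}D(g,h),\qquad J_i(g):=\inf_{h\in\Phi_i^1}D(g,h).$$
Thus $I_i$ vanishes on $\Phi_i^0$ and $J_i$ vanishes on $\Phi_i^1$. The two basic assumptions of [1] are:

- *Separation:* $0<I_i<\infty$ on $\Phi_i^1$, and $0<J_i<\infty$ on $\Phi_i^0$.
- *Continuity:* $I_i$ and $J_i$ are continuous on $\Phi_i$.

Randomization uses iid uniform variables $Z_i(n)$ on $[0,1]$, for $i\in[M]$ and $n\ge0$, independent of the observations. A *sampling rule* $R$ selects at each time $n\geq1$ an $\mathcal F^R_{n-1}$-measurable set $R(n)\subseteq[M]$. Here $\mathcal F_n^R$ is generated by the uniform variables and the sampled observations up to time $n$. Set
$$R_i(n):=\mathbf 1\{i\in R(n)\},\qquad N_i^R(n):=\sum_{m=1}^nR_i(m),\qquad \pi_i^R(n):=N_i^R(n)/n.$$

A *policy* $(R,T,\Delta)$ adds a stopping time $T$ and an adapted decision $\Delta(n)\subseteq[M]$. For $\alpha,\beta\in(0,1)$ and $K\in(0,M]$, it belongs to $\mathcal C(\alpha,\beta,K)$ if, for all $A$ and $\boldsymbol f\in\boldsymbol\Phi_A$,
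$$\mathsf P_{\boldsymbol f}(T<\infty,\ \Delta(T)\not\subseteq A)\le\alpha,\qquad \mathsf P_{\boldsymbol f}(T<\infty,\ A\not\subseteq\Delta(T))\le\beta, \tag{1}$$
$$\sum_{i=1}^M\mathsf E_{\boldsymbol f}[N_i^R(T)]\le K\,\mathsf E_{\boldsymbol f}[T]. \tag{2}$$
Let $\mathcal J_{\boldsymbol f}(\alpha,\beta,K)$ be the infimum of $\mathsf E_{\boldsymbol f}[T]$ over this class. Limits are taken as $\alpha,\beta\to0$ with $|\log\alpha|\sim r|\log\beta|$, for a fixed $r\in(0,\infty)$.

From now on, $\boldsymbol f\in\boldsymbol\Phi_A$ is the true vector, and $\mathsf P,\mathsf E$ stand for $\mathsf P_{\boldsymbol f},\mathsf E_{\boldsymbol f}$. To treat all sources together, put
$$(\sigma_i,H_i):=\begin{cases}(+1,\ I_i(f_i)),& i\in A,\\ (-1,\ J_i(f_i)),& i\notin A.\end{cases}$$

## III. Background results

For $\boldsymbol g\in\boldsymbol\Phi$, define
$$w_i(\boldsymbol g):=\frac{r}{I_i(g_i)+rJ_i(g_i)},\qquad W:=\Big(\max_i w_i\Big)\vee\Big(\frac1K\sum_iw_i\Big),\qquad c_i^*:=\frac{w_i}{W}. \tag{3}$$
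We shall see that source $i$ needs about $w_i|\log\beta|$ observations, and that collecting all of them takes time about $W|\log\beta|$. By the two basic assumptions, each $c_i^*$ is continuous on $\boldsymbol\Phi$. Moreover, $0<c_i^*\le1$, $\sum_ic_i^*\le K$, and
$$c_i^*(\boldsymbol f)H_i=\begin{cases}r/W(\boldsymbol f),&i\in A,\\ 1/W(\boldsymbol f),&i\notin A.\end{cases} \tag{4}$$

These are the constants of [1] in different notation. That paper sets
$$I^*:=\min_{i\in A}H_i,\quad J^*:=\min_{i\notin A}H_i,\quad \hat K:=\sum_{i\in A}\frac{I^*}{H_i},\quad \check K:=\sum_{i\notin A}\frac{J^*}{H_i},\quad s^*:=\frac{I^*}{J^*},$$
and, for $0<|A|<M$, uses the factors
$$y_A=\frac{K}{\check K+(r/s^*)\hat K}\wedge\frac{s^*}r\wedge1,\qquad x_A=\frac r{s^*}\,y_A.$$
Multiplying out gives
$$y_AJ^*=\frac K{\sum_iw_i}\wedge\frac{I^*}r\wedge J^*=\frac1W,\qquad x_AI^*=\frac rW.$$
The boundary values $y_\emptyset=(K/\check K)\wedge1$ and $x_{[M]}=(K/\hat K)\wedge1$ likewise satisfy $y_\emptyset J^*=1/W$ and $x_{[M]}I^*=r/W$. Hence the target frequencies $x_AI^*/H_i$ and $y_AJ^*/H_i$ of [1] are the $c_i^*$ in (3). Its lower bounds $|\log\alpha|/(x_AI^*)$ and $|\log\beta|/(y_AJ^*)$ are asymptotic to $W|\log\beta|$.

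## IV. An illustrative example

Suppose that an estimate is wrong at time $n\ge2$ with probability $n^{-2}$, independently over time. The number $B$ of wrong estimates has mean less than $1$. The time $\tau$ of the last wrong estimate, taken to be $0$ if there is none, satisfies
$$\mathsf P(\tau\ge n)=1-\prod_{m\ge n}(1-m^{-2})=\frac1n,\qquad n\ge2,$$
so $\mathsf E[\tau]=\infty$.

An analysis that discards all observations before $\tau$ thus discards infinitely many on average, although each source has lost at most $B$. Excluding this behavior is the role of the weight $n$ in the estimator condition of [1]. Working with $B$ makes the weight unnecessary.

## V. Universal asymptotic lower bound

**Theorem 5.1.** *For all $\alpha,\beta\in(0,1)$ we have $\mathcal J_{\boldsymbol f}(\alpha,\beta,K)\ge W(\boldsymbol f)\,\lambda$, where*
$$\lambda:=\frac{(1-\beta)|\log\alpha|-\log2}{r}\wedge\big((1-\alpha)|\log\beta|-\log2\big)\sim|\log\beta|.$$

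*Proof.* Take a policy in $\mathcal C(\alpha,\beta,K)$ with $\mathsf E[T]<\infty$. Fix $i\in A$ and $h\in\Phi_i^0$ with $D(f_i,h)<\infty$, and let $\boldsymbol g$ be $\boldsymbol f$ with $f_i$ replaced by $h$. The log-likelihood ratio of $\boldsymbol f$ to $\boldsymbol g$ at time $T$ is
$$L:=\sum_{m=1}^TR_i(m)\log\frac{f_i(X_i(m))}{h(X_i(m))}.$$
Thus $\mathsf E[e^{-L}\mathbf 1_\Gamma]\le\mathsf P_{\boldsymbol g}(\Gamma)$ for every $\Gamma\in\mathcal F_T^R$. Since $\{T\ge m,\ R_i(m)=1\}$ is independent of $X_i(m)$, we also have Wald's identity $\mathsf E[L]=D(f_i,h)\,\mathsf E[N_i^R(T)]$.

Let $\Gamma:=\{T<\infty,\ i\in\Delta(T)\}$. By (1), $\mathsf P(\Gamma)\ge1-\beta$ and $\mathsf P_{\boldsymbol g}(\Gamma)\le\alpha$. Jensen's inequality gives
$$(1-\beta)|\log\alpha|-\mathsf E[L]\le\log\mathsf E\big[e^{|\log\alpha|\mathbf 1_\Gamma-L}\big]\le\log\Big(\frac{\mathsf P_{\boldsymbol g}(\Gamma)}{\alpha}+\mathsf P_{\boldsymbol g}(\Gamma^c)\Big)\le\log2.$$
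Taking the infimum over $h$ yields $\mathsf E[N_i^R(T)]\ge w_i(\boldsymbol f)\lambda$. The same holds for $i\notin A$, on exchanging the two classes, the two decisions, and $\alpha$ with $\beta$.

Finally, $\mathsf E[T]\ge\mathsf E[N_i^R(T)]$ for every $i$, and $\mathsf E[T]\ge K^{-1}\sum_i\mathsf E[N_i^R(T)]$ by (2). The claim follows from the definition of $W$. ∎

## VI. A family of policies

### A. Test statistics, estimators, stopping and decision rules

The policies of [1] use real statistics $\Lambda_i^R(n)$ and an estimator $\hat{\boldsymbol f}_n=(\hat f_{1,n},\dots,\hat f_{M,n})\in\boldsymbol\Phi$. These are computed from the data collected by time $n$ and do not depend on $\alpha,\beta$. The initial estimate $\hat{\boldsymbol f}_0$ is arbitrary. The stopping and decision rules are
$$T^R:=\inf\{n\ge1:\Lambda_i^R(n)\notin(-a,b)\text{ for all }i\},\qquad\Delta^R(n):=\{i:\Lambda_i^R(n)>0\},$$
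with positive thresholds satisfying
$$a\sim|\log\beta|,\qquad b\sim|\log\alpha|. \tag{5}$$

### B. Probabilistic sampling rules

A *probabilistic* rule is specified by fixed measurable functions $c_i^R:\boldsymbol\Phi\to[0,1]$ through
$$R_i(n+1)=\mathbf 1\{Z_i(n)\le c_i^R(\hat{\boldsymbol f}_n)\},\qquad n\ge0. \tag{6}$$
The next lemma is the only property of such rules that the main theorem needs.

**Lemma 6.1.** *Let $0\le q<p\le1$. If the events $\{c_i^R(\hat{\boldsymbol f}_n)<p\}$ are rare, then so are the events $\{\pi_i^R(n)<q\}$.*

*Proof.* Let $B$ be the number of $m\ge0$ with $c_i^R(\hat{\boldsymbol f}_m)<p$, so that $\mathsf E[B]<\infty$. Let $S(n):=\sum_{m=0}^{n-1}\mathbf 1\{Z_i(m)\le p\}$, a binomial variable with parameters $n$ and $p$. By (6), all but at most $B$ of its successes produce an observation. Hence
$$N_i^R(n)\ge S(n)-B. \tag{7}$$
Put $\eta:=(p-q)/2$. If $\pi_i^R(n)<q$, then $S(n)<(p-\eta)n$ or $B>\eta n$. The first event has probability at most $e^{-2\eta^2n}$ by Hoeffding's inequality [17], and $\sum_{n\ge1}\mathsf P(B>\eta n)\le\mathsf E[B]/\eta$. ∎

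If the first set $R(1)$ is chosen in some other way, the proof applies with $B+1$ in place of $B$.

## VII. Asymptotic optimality

We adopt the standing assumption made at the start of [1, Section VII]:
$$\zeta:=\min_{i\in[M]}\ \inf_{\boldsymbol g\in\boldsymbol\Phi}c_i^*(\boldsymbol g)>0. \tag{8}$$
It holds automatically when the $\Phi_i$ are compact, because the $c_i^*$ are positive and continuous. Appendix B shows that it cannot be dropped in general. For $\epsilon>0$, write
$$\gamma_i(\epsilon):=(c_i^*(\boldsymbol f)-\epsilon)H_i-\epsilon.$$

**Theorem 7.1.** *Let $R$ be a probabilistic sampling rule such that $(R,T^R,\Delta^R)\in\mathcal C(\alpha,\beta,K)$, with thresholds satisfying (5). Suppose that, for every $i\in[M]$:*

*(i) $c_i^R\ge c_i^*$ on $\boldsymbol\Phi$;*

*(ii) for all sufficiently small $\epsilon>0$,*
$$\sum_{n\ge1}\mathsf P\big(\sigma_i\Lambda_i^R(n)<n\gamma_i(\epsilon),\ \pi_i^R(n)\ge c_i^*(\boldsymbol f)-\epsilon\big)<\infty;$$

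*(iii) for all $\delta>0$ and $\rho\in(0,1]$,*
$$\sum_{n\ge1}\mathsf P\big(\hat f_{i,n}\notin V_\delta(f_i),\ \pi_i^R(n)\ge\rho\big)<\infty.$$

*Then*
$$\mathsf E[T^R]\sim\mathcal J_{\boldsymbol f}(\alpha,\beta,K)\sim W(\boldsymbol f)\,|\log\beta|.$$

This contains [1, Theorem 7.2], where the $n$th term of the series in (iii) carries an additional factor $n$.

*Proof.* Fix $\epsilon>0$ so small that (ii) applies and every $\gamma_i(\epsilon)$ is positive. By continuity, choose $\delta>0$ such that $c_i^*(\boldsymbol g)\ge c_i^*(\boldsymbol f)-\epsilon/2$ for all $i$ whenever $g_j\in V_\delta(f_j)$ for all $j$. The following events are then rare, in turn, for every $i$.

1. $\{\pi_i^R(n)<\zeta/2\}$. Apply Lemma 6.1 with $p=\zeta$. By (i) and (8), the sampling probability is never below $p$.
2. $\{\hat f_{i,n}\notin V_\delta(f_i)\}$. Combine step 1 with (iii).
3. $\{\pi_i^R(n)<c_i^*(\boldsymbol f)-\epsilon\}$. Apply Lemma 6.1 with $p=c_i^*(\boldsymbol f)-\epsilon/2$. By (i), the sampling probability is below $p$ only when the event in step 2 occurs for some source.
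4. $\{\sigma_i\Lambda_i^R(n)<n\gamma_i(\epsilon)\}$. Combine step 3 with (ii).

Let $B_\epsilon$ count the times $n$ at which the event in step 4 occurs for some source. It has finite mean and does not depend on $\alpha,\beta$. Put
$$n_\epsilon:=\max\Big(\{b/\gamma_i(\epsilon):i\in A\}\cup\{a/\gamma_i(\epsilon):i\notin A\}\Big).$$
If $n_\epsilon\le n<T^R$, then some $\Lambda_i^R(n)$ lies in $(-a,b)$, so $n$ is counted by $B_\epsilon$. Therefore
$$T^R\le1+n_\epsilon+B_\epsilon.$$
Take expectations, divide by $|\log\beta|$, and let $\alpha,\beta\to0$ and then $\epsilon\to0$. By (4) and (5),
$$\limsup\frac{\mathsf E[T^R]}{|\log\beta|}\le W(\boldsymbol f).$$
Since $\mathsf E[T^R]\ge\mathcal J_{\boldsymbol f}(\alpha,\beta,K)$, Theorem 5.1 completes the proof. ∎

**Corollary 7.1.** *For the rule $c_i^R=c_i^*$, condition (i) and the sampling constraint (2) hold automatically.*

*Proof.* Condition (i) is immediate. Since $Z_i(n)$ is independent of the data collected by time $n$,
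$$\sum_i\mathsf E[N_i^R(T^R)]=\sum_{n\ge0}\mathsf E\Big[\mathbf 1\{T^R>n\}\sum_ic_i^*(\hat{\boldsymbol f}_n)\Big]\le K\,\mathsf E[T^R].\qquad∎$$

## VIII. Suitable test statistics

This section and the next verify (ii) and (iii) for the choices proposed in [1], under an arbitrary sampling rule $R$. We use two classical facts.

- *Ville's inequality* [18]: a nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.
- *The Hsu–Robbins theorem* [19]: if $\xi_1,\xi_2,\dots$ are iid with finite variance and $c>\mathsf E[\xi_1]$, then the events $\{\xi_1+\dots+\xi_n>cn\}$ are rare.

### A. Regularity conditions

For $g\in\Phi_i$, let
$$p_\delta(g,x):=\sup_{h\in V_\delta(g)}h(x),\qquad\omega_\delta(g,x):=\sup_{h\in V_\delta(g)}|\log h(x)-\log g(x)|.$$
As in [1], suprema over densities are taken to be measurable. With $X_i$ a generic observation from source $i$, we assume the following for every $i$.

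(a) The class $\Phi_i$ is compact and its members are strictly positive.

(b) For each $g\in\Phi_i$ there is $\delta>0$ such that $\mathsf E\big[\sup_{h\in V_\delta(g)}|\log h(X_i)|^2\big]<\infty$ and $\int p_\delta(g,x)\,d\nu_i(x)<\infty$.

(c) For each $g\in\Phi_i$, $\mathsf E[\omega_\delta(g,X_i)]\to0$ as $\delta\to0$.

These follow from conditions (a), (b), (e), (f) and (g) of [1, Section VIII-A]. Define the log-likelihoods
$$l_i(n;h):=\sum_{m=1}^nR_i(m)\log h(X_i(m)),\qquad l_i^k(n):=\sup_{h\in\Phi_i^k}l_i(n;h),\quad k=0,1.$$
One inequality serves for both test statistics and for the maximum likelihood estimator.

**Lemma 8.1.** *For each $i$ and $\epsilon>0$ there are a random variable $U\ge0$ and constants $C,s>0$ such that $\mathsf P(U\ge u)\le Ce^{-su}$ for $u>0$, and almost surely*
$$l_i(n;f_i)-l_i(n;h)\ge N_i^R(n)\big(D(f_i,h)-\epsilon\big)-U\qquad\text{for all }n\ge1,\ h\in\Phi_i.$$

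*Proof.* See Appendix A. ∎

### B. Generalized log-likelihood ratio

The generalized log-likelihood ratio (GLLR) is $\Lambda_i^R(n):=l_i^1(n)-l_i^0(n)$. For $\rho\in(0,1]$ and $\epsilon>0$, consider the events
$$\{\sigma_i\Lambda_i^R(n)<n(\rho H_i-\epsilon),\ \pi_i^R(n)\ge\rho\}. \tag{9}$$
Condition (ii) says that they are rare when $\rho=c_i^*(\boldsymbol f)-\epsilon$.

**Theorem 8.1.** *For the GLLR, the probabilities of the events (9) are exponentially decaying.*

*Proof.* By symmetry, let $i\in A$. On $\{\pi_i^R(n)\ge\rho\}$, Lemma 8.1 with $\epsilon/3$ gives
$$l_i(n;f_i)-l_i^0(n)\ge n(\rho H_i-\epsilon/3)-U. \tag{10}$$
Since $l_i^1(n)\ge l_i(n;f_i)$, the event (9) forces $U>2\epsilon n/3$. ∎

### C. Adaptive log-likelihood ratio

Let $\hat l_i(n):=\sum_{m=1}^nR_i(m)\log\hat f_{i,m-1}(X_i(m))$. The adaptive log-likelihood ratio (ALLR) is
$$\Lambda_i^R(n):=\begin{cases}\hat l_i(n)-l_i^0(n),&\text{if }l_i^0(n)\le l_i^1(n)\wedge\hat l_i(n),\\ l_i^1(n)-\hat l_i(n),&\text{if }l_i^1(n)\le l_i^0(n)\wedge\hat l_i(n),\\ 0,&\text{otherwise.}\end{cases}$$
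Either value may be used when the first two cases overlap.

**Theorem 8.2.** *Suppose that the events $\{\hat f_{i,n}\notin V_\delta(f_i)\}$ are rare for every $\delta>0$. Then, for the ALLR, the events (9) are rare.*

*Proof.* By symmetry, let $i\in A$. Decreasing $\epsilon$ enlarges (9), so assume $\epsilon<\rho H_i$. Put
$$Q(n):=\sum_{m=1}^n\big|\log\hat f_{i,m-1}(X_i(m))-\log f_i(X_i(m))\big|.$$
Then $l_i^1(n)\wedge\hat l_i(n)\ge l_i(n;f_i)-Q(n)$. If $\pi_i^R(n)\ge\rho$ and both $U$ and $Q(n)$ are at most $\epsilon n/3$, then (10) gives
$$\big(l_i^1(n)\wedge\hat l_i(n)\big)-l_i^0(n)\ge n(\rho H_i-\epsilon)>0.$$
Only the first case of the definition then applies, and (9) fails. It therefore suffices to show that the events $\{Q(n)>\epsilon n/3\}$ are rare.

Let $G:=\sup_{h\in\Phi_i}|\log h|$. By (a), (b) and a finite cover, $\mathsf E[G(X_i)^2]<\infty$. By (c), choose $\delta$ with $\mathsf E[\omega_\delta(f_i,X_i)]<\epsilon/6$. Then
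$$Q(n)\le\sum_{m=1}^n\omega_\delta(f_i,X_i(m))+Q',\qquad Q':=2\sum_{m\ge1}G(X_i(m))\,\mathbf 1\{\hat f_{i,m-1}\notin V_\delta(f_i)\}.$$
Since $\omega_\delta\le2G$, the events on which the first sum exceeds $\epsilon n/6$ are rare by the Hsu–Robbins theorem. The events $\{Q'>\epsilon n/6\}$ are also rare, because independence gives
$$\mathsf E[Q']=2\,\mathsf E[G(X_i)]\sum_{m\ge0}\mathsf P\big(\hat f_{i,m}\notin V_\delta(f_i)\big)<\infty.\qquad∎$$

### D. Error control and threshold selection

For completeness we include the standard error bound, with the same argument as in [1].

**Proposition 8.1.** *For the ALLR, the thresholds $a=\log(M/\beta)$ and $b=\log(M/\alpha)$ satisfy (5) and guarantee (1).*

*Proof.* A false alarm at $i\notin A$ requires, for some $n$,
$$b\le\hat l_i(n)-l_i^0(n)\le\hat l_i(n)-l_i(n;f_i).$$
The exponential of the right-hand side is a martingale started at $1$, since $R_i(n)$ and the density $\hat f_{i,n-1}$ are $\mathcal F_{n-1}^R$-measurable. By Ville's inequality, the false alarm has probability at most $\alpha/M$. Sum over $i$, and treat missed detections symmetrically. ∎

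## IX. Suitable estimators

### A. Maximum likelihood estimator

A maximum likelihood estimator (MLE) is a measurable maximizer $\hat f_{i,n}$ of $l_i(n;\cdot)$ over $\Phi_i$.

**Theorem 9.1.** *Under (a)–(c), the terms of the series in (iii) are exponentially decaying for any MLE.*

*Proof.* If $\hat f_{i,n}\notin V_\delta(f_i)$, Pinsker's inequality gives $D(f_i,\hat f_{i,n})\ge\delta^2/2$. If also $\pi_i^R(n)\ge\rho$, then Lemma 8.1 with $\epsilon=\delta^2/4$ yields
$$0\ge l_i(n;f_i)-l_i(n;\hat f_{i,n})\ge\rho n\delta^2/4-U.$$
The tail bound on $U$ proves the claim. ∎

### B. Kernel density estimator

Let $\nu_i$ be Lebesgue measure on $\mathbb R$. Take a square-integrable probability density $\kappa$ and positive bandwidths with $\eta_k\to0$ and $k\eta_k\to\infty$. If $Y_1,Y_2,\dots$ are the successive observations collected from source $i$, put
$$\varphi_k(x):=\frac1{k\eta_k}\sum_{j=1}^k\kappa\Big(\frac{x-Y_j}{\eta_k}\Big),$$
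and let $\varphi_0$ be any density. The kernel density estimator (KDE) at time $n$ is $\tilde f_{i,n}:=\varphi_{N_i^R(n)}$. This covers the kernels of [1], and no smoothness of $f_i$ is required.

**Theorem 9.2.** *For all $\delta>0$ and $\rho\in(0,1]$, the probabilities $\mathsf P(\|\tilde f_{i,n}-f_i\|_1\ge\delta,\ \pi_i^R(n)\ge\rho)$ are exponentially decaying.*

*Proof.* See Appendix A. ∎

The KDE need not belong to $\Phi_i$, whereas (6) requires an estimate in $\boldsymbol\Phi$. We therefore project it. Fix a dense sequence in $\Phi_i$, and let $\hat f_{i,n}$ be its first member whose distance from $\tilde f_{i,n}$ is within $1/n$ of the infimum. Then
$$\|\hat f_{i,n}-f_i\|_1\le2\|\tilde f_{i,n}-f_i\|_1+1/n,$$
so the projected KDE satisfies (iii).

**Corollary 9.1.** *Assume (a)–(c) for every $\boldsymbol f\in\boldsymbol\Phi$. Use the rule $c_i^R=c_i^*$ with an MLE or the projected KDE. With the ALLR and the thresholds of Proposition 8.1, the policy is asymptotically optimal under every $\boldsymbol f$. The same holds with the GLLR for any thresholds that satisfy (5) and guarantee (1).*

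*Proof.* Compactness gives (8), and Corollary 7.1 gives (i) and (2). Theorems 9.1 and 9.2 give (iii). Steps 1 and 2 in the proof of Theorem 7.1 do not use (ii) and are valid for every $\delta>0$, so they supply the hypothesis of Theorem 8.2. Theorem 8.1 or 8.2 now gives (ii), and Theorem 7.1 applies. ∎

## X. Conclusion

The optimality theorem of [1] follows from the comparison (7) and a change of measure at a single source. The estimator enters only through the expected number of its inaccurate values, so complete convergence suffices where [1] uses quick convergence. We have not revisited the examples of regular classes in [1] or its calibration of GLLR thresholds, since neither enters the main theorem. A natural next question is whether counting also shortens the analysis under prior bounds on the number of anomalies [2], where some target frequencies can vanish.

## References

[1] A. Tsopelakos, G. Fellouris, and O. Milenkovic, "Sequential anomaly identification with sampling constraints for composite hypotheses," arXiv:2611.10921, 2026.

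[2] A. Tsopelakos and G. Fellouris, "Sequential anomaly detection under sampling constraints," *IEEE Trans. Inf. Theory*, vol. 69, 2023; arXiv:2111.09989.

[3] A. Wald, *Sequential Analysis*. Wiley, 1947.

[4] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, pp. 755–770, 1959.

[5] H. Robbins and D. Siegmund, "The expected sample size of some tests of power one," *Ann. Statist.*, vol. 2, pp. 415–436, 1974.

[6] I. V. Pavlov, "Sequential procedure of testing composite hypotheses with applications to the Kiefer–Weiss problem," *Theory Probab. Appl.*, vol. 35, pp. 280–292, 1991.

[7] Y. Song and G. Fellouris, "Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals," *Electron. J. Statist.*, vol. 11, pp. 338–363, 2017.

[8] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016.

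[9] S. Agrawal, A. Ram, and A. Ramdas, "On stopping times of power-one sequential tests: Tight lower and upper bounds," arXiv:2504.19952.

[10] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[11] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, 2016.

[12] J. Slivka and N. C. Severo, "On the strong law of large numbers," *Proc. Amer. Math. Soc.*, vol. 24, pp. 729–734, 1970.

[13] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, vol. 47, pp. 235–256, 2002.

[14] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.*, vol. 20, pp. 595–601, 1949.

[15] L. Devroye, "The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates," *Ann. Statist.*, vol. 11, pp. 896–904, 1983.

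[16] L. Devroye, "Exponential inequalities in nonparametric estimation," in *Nonparametric Functional Estimation and Related Topics*. Kluwer, 1991.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[18] J. Ville, *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[19] P. L. Hsu and H. Robbins, "Complete convergence and the law of large numbers," *Proc. Natl. Acad. Sci. USA*, vol. 33, pp. 25–31, 1947.

[20] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989.

## Appendix A

This appendix contains the two proofs deferred from Sections VIII and IX.

*Proof of Lemma 8.1.* For each $g\in\Phi_i$, choose $\delta=\delta(g)$ so small that (b) holds and $\mathsf E[\omega_\delta(g,X_i)]<\epsilon/2$. All divergences $D(f_i,g)$ are finite by (b). Put
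$$\xi_g(x):=\log\frac{p_\delta(g,x)}{f_i(x)}+D(f_i,g)-\frac\epsilon2.$$
Then $\mathsf E[\xi_g(X_i)]\le\mathsf E[\omega_\delta(g,X_i)]-\epsilon/2<0$, and $\mathsf E[e^{\xi_g(X_i)}]<\infty$ by (b). As $s$ decreases from $1$ to $0$, the function $(e^{s\xi_g}-1)/s$ decreases to $\xi_g$. By monotone convergence, $\mathsf E[e^{s\xi_g(X_i)}]\le1$ for some $s=s(g)>0$.

Since $R_i$ is predictable, $\exp\{s\sum_{m\le n}R_i(m)\xi_g(X_i(m))\}$ is a supermartingale. Ville's inequality shows that
$$U_g:=\sup_{n\ge0}\sum_{m=1}^nR_i(m)\,\xi_g(X_i(m))$$
satisfies $\mathsf P(U_g\ge u)\le e^{-su}$.

For $h\in V_\delta(g)$ we have $D(f_i,h)\le D(f_i,g)+\epsilon/2$, and hence
$$\log(h/f_i)+D(f_i,h)-\epsilon\le\xi_g.$$
Summing over the sampled observations gives the asserted inequality on $V_\delta(g)$, with $U_g$ in place of $U$. Finitely many of these neighborhoods cover $\Phi_i$. Let $U$ be the largest of the corresponding $U_g$. ∎

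*Proof of Theorem 9.2.* Fix $n$. We may suppose that source $i$ is always sampled after time $n$, since this does not affect the event in question. Whether the $k$th observation is taken at time $m$ is determined by $\mathcal F_{m-1}^R$. Thus $Y_1,Y_2,\dots$ are iid with density $f_i$, and the probability to be bounded is at most
$$\sum_{k\ge\rho n}\mathsf P(\|\varphi_k-f_i\|_1\ge\delta).$$
It suffices to show that the summands decay exponentially. This is a result of Devroye [15], and we include its short proof for square-integrable kernels.

The mean $\mathsf E[\varphi_k]$ is the convolution of $f_i$ with an approximate identity, so it converges to $f_i$ in $\mathsf L^1$. Also,
$$\int\operatorname{Var}\varphi_k(x)\,dx\le\frac{\|\kappa\|_2^2}{k\eta_k}\to0.$$
Consequently $x\mapsto\mathsf E[(f_i(x)-\varphi_k(x))^+]$ tends to $0$ in measure. It is bounded by $f_i$, so dominated convergence gives
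$$\mathsf E\|\varphi_k-f_i\|_1=2\int\mathsf E[(f_i(x)-\varphi_k(x))^+]\,dx\to0.$$

McDiarmid's inequality [20] states that a function of $k$ independent variables, which changes by at most $c$ when one variable is changed, exceeds its mean by $t$ or more with probability at most $e^{-2t^2/(kc^2)}$. For $\|\varphi_k-f_i\|_1$ we may take $c=2/k$. Once the mean is at most $\delta/2$, we obtain $\mathsf P(\|\varphi_k-f_i\|_1\ge\delta)\le e^{-k\delta^2/8}$. ∎

## Appendix B

We show that assumption (8) cannot be omitted, even under the weighted form of (iii) used in [1].

Take $M=2$ and $K=r=1$, with unit-variance Gaussian observations. A regular source has mean $0$. An anomalous source 1 has any mean $\theta\ge1$, and an anomalous source 2 has mean $1$. Separation and continuity hold. By (3), $c_1^*=1/(1+\theta^2)$ for $\theta\ge1$, so (8) fails.

Let both true means and both initial estimates equal $1$. Use $c_i^R=c_i^*$, the thresholds of Proposition 8.1, and
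$$\Lambda_i^R(n):=\sum_{m=1}^nR_i(m)\big(X_i(m)-\tfrac12\big).$$
Estimate by maximum likelihood, with one exception: while source 1 has supplied exactly one observation $Y$, estimate its mean by $1+1/|Y|$.

Constraint (2) holds by the computation in Corollary 7.1. Constraint (1) follows from Ville's inequality, applied to $e^{\Lambda_i^R}$ for a regular source and to $e^{-\Lambda_i^R}$ for an anomalous one. The Gaussian Chernoff bound
$$\mathsf P\Big(\Big|\sum_{m=1}^nR_i(m)(X_i(m)-1)\Big|\ge tn\Big)\le2e^{-t^2n/2}$$
shows that the terms in (ii) and (iii) decay exponentially. The exceptional estimate does not affect (iii), because it is not in use on $\{\pi_1^R(n)\ge\rho\}$ once $n>1/\rho$.

However, if $|Y|\le1$ and $a\wedge b>3/2$, the policy cannot stop before it observes source 1 again. Given $Y$, the waiting time for that observation is geometric with mean $1+(1+1/|Y|)^2\ge Y^{-2}$. Therefore
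$$\mathsf E[T^R]\ge\mathsf E\big[Y^{-2}\mathbf 1\{|Y|\le1\}\big]=\infty.$$
Sampling each source with constant probability $1/2$, with the same stopping and decision rules, gives a policy in $\mathcal C(\alpha,\beta,1)$ with finite expected stopping time. Hence $R$ is not asymptotically optimal.
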